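# A sharp smoothness index for degenerate linear chance constraints under Gaussian distribution

Claude

*Autonomous unpublished manuscript*

*2020 Mathematics Subject Classification.* 90C15, 52B11.

*Key words and phrases.* Chance constraints, singular normal distribution, higher order derivatives, degenerate polyhedra, adjoint polynomial.

**Abstract.** We study $\varphi(u)=\mathbb P(A\xi\le b+Tu)$ near a decision of positive probability, where $\xi$ is a regular Gaussian vector and $A$ is a fixed matrix without zero rows. No constraint qualification is imposed. Using adjoint polynomials of cones, we define an index $\kappa\in\{1,2,\dots,\infty\}$ that does not depend on the mean or the covariance. If $\kappa=\infty$, then $\varphi$ is real analytic near the decision. Otherwise $\varphi$ is $C^{\kappa-1}$ there and, for almost every mean, is not $C^\kappa$ on any neighbourhood. Exceptional means can occur, but not if the range of $T$ contains that of $A$. All derivatives of order below $\kappa$ are explicit combinations of Gaussian probabilities of polyhedra. A finite index is at most $3$ when $A$ has rank two, whereas every positive integer occurs in each rank from three on. As an application, the reliability of a transportation network with Gaussian demands is shown to be analytic wherever the transmission capacities are positive.

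## 1. Introduction

A linear chance constraint requires a decision $u\in\mathbb R^n$ to satisfy

$$\varphi(u):=\mathbb P(A\xi\le b+Tu)\ge p, \tag{1}$$

where $\xi$ is an $s$-dimensional random vector and $A$ has rows $a_1^T,\dots,a_m^T$. Such constraints appear in reservoir management and network design [16]. Optimization methods need derivatives of $\varphi$, so one has to know how many exist and how to compute them. For Gaussian $\xi$, our point of departure is the following result of Henrion and Möller on $\beta(z):=\mathbb P(A\xi\le z)$.

**Theorem 1.1** ([9], Theorem 3.3 and Section 4.4). *Let $\xi\sim\mathcal N(\mu,\Sigma)$ with $\Sigma$ positive definite, and let $A$ have no zero row. Suppose that $Ax\le z$ is nondegenerate, that is, the rows active at any solution are linearly independent. Then $\beta$ is $C^\infty$ near $z$ and*

$$\frac{\partial\beta}{\partial z_j}(z)=f_j(z_j)\,\mathbb P(A\xi\le z\mid a_j^T\xi=z_j),$$

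*where $f_j$ is the density of $a_j^T\xi$.*

The conditional probability is again a Gaussian probability of a polyhedron, so one code can deliver both values and gradients.

Later work has weakened the hypothesis at low orders. Van Ackooij and Henrion [1] obtain continuous differentiability, also for nonlinear systems, from a constraint qualification asking only for pairwise independence of active gradients. Mulgund [15, Section 3.2] proves the formula whenever no two bounding hyperplanes coincide, and derives second derivatives at certain points. Second derivatives and Lipschitz gradients of more general probability functions are studied in [2, 3].

These are sufficient conditions. Moreover, the right-hand side in (1) moves only within an affine subspace, and degeneracy may hold along all of it. This already happens in the network model of [9] on a cycle with four nodes. In such cases $\varphi$ can be much smoother than $\beta$, and the chain rule cannot detect this.

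Our main result, Theorem 3.3, removes the nondegeneracy assumption for every $T$. At a decision with $\varphi>0$ it gives an index $\kappa$ and formulae for all derivatives of order below $\kappa$. A finite $\kappa$ is the first order at which smoothness near the decision fails, for almost every mean. The index is infinite exactly under a rank condition that contains nondegeneracy as a special case. Its finite values, however, are not determined by ranks. They involve the multiplicity of a point on an algebraic hypersurface, and Theorem 4.1 shows that they are unbounded already for three random variables.

Section 2 fixes the setting, and Section 3 proves the main result. Section 4 discusses its consequences and its relation to earlier work. Section 5 treats the network model. Two technical proofs are given in the appendix.

## 2. Linear chance constraints with affine right-hand side

Throughout, $\xi\sim\mathcal N(\mu,\Sigma)$ with $\Sigma$ positive definite, $A$ has no zero row, and $\operatorname{rank}A=s$. The last assumption costs nothing. If $A$ has rank $r<s$, factor $A=A'A''$ with inner dimension $r$ and replace $\xi$ by the regular Gaussian vector $A''\xi$.

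Put $P(z):=\{x:Ax\le z\}$ and $z(u):=b+Tu$, so that $\varphi(u)=\beta(z(u))$. A subscript $I\subseteq\{1,\dots,m\}$ selects rows. As in [9], $\mathcal I(A,z)$ is the family of the active sets $\{j:a_j^Tx=z_j\}$ of points $x\in P(z)$. Its members with $\operatorname{rank}A_I=s$ correspond to the vertices of $P(z)$. Note that $\beta(z)>0$ if and only if $Ax<z$ is solvable.

Call $I$ *independent* if $\operatorname{rank}A_I=\#I$. For such $I$, let $f_I$ be the density of $A_I\xi$ and define

$$G_I(z):=f_I(z_I)\,\mathbb P(A\xi\le z\mid A_I\xi=z_I),\qquad G_\emptyset:=\beta. \tag{2}$$

The second factor is a Gaussian probability of a polyhedron in dimension $s-\#I$. With $\Gamma:=A\Sigma A^T$, put

$$\rho_{I,j}(h):=h_j-\Gamma_{jI}\Gamma_{II}^{-1}h_I\qquad(j\notin I,\ h\in\mathbb R^m).$$

For independent $I$, define polynomials $\pi_{k,I}(z,h)$ by $\pi_{0,\emptyset}=1$, $\pi_{0,I}=0$ for $I\ne\emptyset$, and

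$$\pi_{k+1,I}=h^T\nabla_z\pi_{k,I}-h_I^T\Gamma_{II}^{-1}(z_I-A_I\mu)\,\pi_{k,I}+\sum_{j\in I}\rho_{I\setminus\{j\},j}(h)\,\pi_{k,I\setminus\{j\}}. \tag{3}$$

They are polynomial in $\mu$ as well, and they vanish if $\#I>k$.

If $a_j^T=\nu^TA_I$, then $\rho_{I,j}(h)=h_j-\nu^Th_I$. We call such a form a *relation of $I$*. Relations do not depend on $\mu$ or $\Sigma$, and they vanish on the range of $A$. The zero sets of all relations cut $\mathbb R^m$ into open convex *chambers*. An independent set is *admissible* for a chamber if all its relations are positive on that chamber.

Ties are broken lexicographically, as in [14]. Apply a relation to the columns of the matrix $(z(u),T,\mathrm{Id}_m)$, and call the sign of the first nonzero entry its *sign at $u$*. Set $\chi_I(u):=1$ if all relations of $I$ have positive sign at $u$, and $\chi_I(u):=0$ otherwise.

## 3. Main result

Let $K\subset\mathbb R^s\times\mathbb R$ be a pointed polyhedral cone with nonempty interior, and let $(x_e,t_e)$, $e=1,\dots,N$, generate its extreme rays. Write $K^+$ for the open set of all $(y,\lambda)$ with $y^Tx+\lambda t>0$ on $K\setminus\{0\}$. Triangulating $K$ without new rays gives, on $K^+$,

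$$\Omega_K(y,\lambda):=\int_Ke^{-y^Tx-\lambda t}\,dx\,dt=\sum_\sigma\frac{|\det(x_e,t_e)_{e\in\sigma}|}{\prod_{e\in\sigma}(y^Tx_e+\lambda t_e)}=\frac{\alpha_K(y,\lambda)}{\prod_{e=1}^N(y^Tx_e+\lambda t_e)}, \tag{4}$$

where $\sigma$ runs through the maximal cones of the triangulation. The numerator $\alpha_K$ is Warren's *adjoint polynomial* [17]. It is nonzero and homogeneous of degree $N-s-1$.

**Definition 3.1.** *Let $\operatorname{mult}K$ be the order of vanishing of $\alpha_K(y,1)$ at $y=0$, and let $N_0$ be the number of extreme rays with $t_e=0$. The index of $K$ is*

$$\kappa(K):=s+\operatorname{mult}K-N_0.$$

The numerator in (4) has degree $N-s-1-\operatorname{mult}K$ in $\lambda$, and the denominator has degree $N-N_0$. Hence

$$\kappa(K)=-1-\deg_\lambda\Omega_K. \tag{5}$$

The cones of interest are

$$K(I,h):=\{(x,t):A_Ix\le t\,h_I\},$$

where $I$ is the active set of a vertex of some $P(z)$ with $\beta(z)>0$, and $h_I\notin\operatorname{range}A_I$. Such a cone is pointed. Its interior meets $\{t=0\}$ because $A_Ix<0$ is solvable.

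**Definition 3.2.** *Let $\varphi(\bar u)>0$. A set $I$ is critical at $\bar u$ if*

$$\operatorname{rank}A_I=s,\qquad\operatorname{rank}(A_I,T_I)=s+1,$$

*and every neighbourhood of $\bar u$ contains some $u$ with $I\in\mathcal I(A,z(u))$. The index of a critical set is $\kappa(K(I,Td))$, for any $d$ with $T_Id\notin\operatorname{range}A_I$. The smoothness index $\kappa(\bar u)$ is the least index of a critical set, and $\kappa(\bar u)=\infty$ if there is none.*

The choice of $d$ is irrelevant. Another choice replaces $h_I=T_Id$ by $ch_I+A_Iw$ with $c\neq0$. This replaces $\Omega(y,\lambda)$ by $|c|^{-1}\Omega(y,(\lambda+y^Tw)/c)$, which has the same degree in $\lambda$.

We use Brion's formula in the following form.

**Theorem 3.1** ([7]; see [4, Chapters 6 and 8] for unbounded polyhedra). *Let $P\subset\mathbb R^s$ be a polyhedron with nonempty interior that contains no line. For a vertex $w$, let $c_w(y)$ be the rational function that equals the integral of $e^{-y^Tx}$ over the cone of feasible directions at $w$, wherever this integral converges. If $y$ is positive on all nonzero recession directions of $P$ and orthogonal to no edge, then*

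$$\int_Pe^{-y^Tx}\,dx=\sum_wc_w(y)\,e^{-y^Tw}.$$

The next lemma is a tool. Its proof, given in the appendix, is a version of the Pfaffian system found by Koyama [13] for polyhedra in general position.

**Lemma 3.1.** *Fix $\Sigma$. For each chamber $\mathcal C$ there is a function $\beta_{\mathcal C}$, real analytic in $(z,\mu)\in\mathbb R^m\times\mathbb R^s$, that equals $\beta$ for $z\in\operatorname{cl}\mathcal C$. For such $z$, all $h$ and all $k$,*

$$D^k\beta_{\mathcal C}(z)[h,\dots,h]=\sum_{I\text{ admissible for }\mathcal C}\pi_{k,I}(z,h)\,G_I(z). \tag{6}$$

In particular, $\beta$ is continuous. Given $z$ and $h$, there is $t_0>0$ such that each of the segments $z+[0,t_0]h$ and $z-[0,t_0]h$ lies in a closed chamber. Therefore the jumps

$$J_k(\mu):=\frac{d^k}{dt^k}\beta(z+th)\Big|_{t=0+}-\frac{d^k}{dt^k}\beta(z+th)\Big|_{t=0-}$$

exist and are real analytic in $\mu$. The key step is to find the first one that does not vanish identically.

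**Theorem 3.2.** *Let $\beta(z)>0$ and $h\in\mathbb R^m$. Let $\kappa(z,h)$ be the minimum of $\kappa(K(I,h))$ over the active sets $I$ of vertices of $P(z)$ with $h_I\notin\operatorname{range}A_I$, where $\min\emptyset=\infty$. Then, for every $\Sigma$, $J_k\equiv0$ for all $k<\kappa(z,h)$. If $k=\kappa(z,h)$ is finite, then $J_k\not\equiv0$.*

*Proof.* **Step 1: transformation in the mean.** Let $Y$ be the set of all $y$ that are positive on $\{x\neq0:Ax\le0\}$. It is open and nonempty since $\operatorname{rank}A=s$. For $y\in Y$, Fubini's theorem gives

$$\int\beta(z+th)\,e^{-y^T\mu}\,d\mu=e^{y^T\Sigma y/2}L(t,y),\qquad L(t,y):=\int_{P(z+th)}e^{-y^Tx}\,dx. \tag{7}$$

We claim that (7) may be differentiated under the integral on either side of $t=0$. For $|t|\le t_0$ we have $P(z+th)\subseteq P^*:=P(z+t_0|h|)$, with $|h|$ taken componentwise. Put $\delta(\mu):=\operatorname{dist}(\mu,P^*)$, and let $c_1,c_2,\dots$ denote positive constants.

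Up to a constant factor, $G_I(z+th)$ is the integral of the density of $\xi$ over a subset of $P^*$ within an affine subspace of dimension $s-\#I$. On $P^*$ this density is at most $c_1e^{-c_2\delta(\mu)^2}e^{-c_2\|x-\mu\|^2}$. By (6), the $k$-th derivative of $\beta(z+th)$ is thus bounded, uniformly in $t$, by a polynomial in $\|\mu\|$ times $e^{-c_2\delta(\mu)^2}$.

On $P^*$ we also have $y^Tx\ge c_3\|x\|-c_4$. Hence $y^T\mu\ge c_3\|\mu\|-c_4-c_5\delta(\mu)$ for all $\mu$. So the bound is integrable against $e^{-y^T\mu}$, which proves the claim.

Consequently, the Laplace transform of $J_k$ is $e^{y^T\Sigma y/2}$ times the jump of $\partial_t^kL(t,y)$ at $t=0$. By uniqueness of Laplace transforms, $J_k\equiv0$ if and only if this jump vanishes on $Y$.

**Step 2: separation of the vertices.** For a vertex $v$ of $P(z)$ with active set $I$, put $P_v(t):=\{x:A_Ix\le th_I\}$. For small $|t|$, the vertices of $P(z+th)$ are exactly the points $v+x$ with $v$ a vertex of $P(z)$ and $x$ a vertex of $P_v(t)$, and the cones of feasible directions agree. Indeed, there are finitely many bases, a basic solution that is feasible for arbitrarily small $|t|$ tends to a vertex $v$, and constraints inactive at $v$ remain inactive.

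By scaling, the vertices of $P_v(t)$ are the points $tw$, where $w$ runs through a finite set $V^+$ for $t>0$ and a finite set $V^-$ for $t<0$. The associated functions $c_w^\pm$ do not depend on $t$. By Theorem 3.1, for $y\in Y$ outside finitely many hyperplanes, the jump of $\partial_t^kL$ equals $\sum_ve^{-y^Tv}\Delta_{v,k}(y)$, where

$$\Delta_{v,k}(y):=\sum_{w\in V^+}c_w^+(y)(-y^Tw)^k-\sum_{w\in V^-}c_w^-(y)(-y^Tw)^k. \tag{8}$$

Distinct exponentials are linearly independent over the rational functions. So $J_k\equiv0$ if and only if $\Delta_{v,k}\equiv0$ for every $v$.

**Step 3: a single vertex.** If $h_I=A_Iw$, then $P_v(t)=tw+P_v(0)$, and all $\Delta_{v,k}$ vanish. Otherwise let $K=K(I,h)$ and $(y,\lambda)\in K^+$. Then $y$ is positive on $P_v(0)\setminus\{0\}$. Since $(w,1)\in K$ for $w\in V^+$ and $(-w,-1)\in K$ for $w\in V^-$,

$$\lambda+y^Tw>0\quad(w\in V^+),\qquad\lambda+y^Tw<0\quad(w\in V^-). \tag{9}$$

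Apply Theorem 3.1 to each slice $P_v(t)$ of $K$ and integrate over $t$. This yields the identity of rational functions

$$\Omega_K(y,\lambda)=\sum_{w\in V^+}\frac{c_w^+(y)}{\lambda+y^Tw}-\sum_{w\in V^-}\frac{c_w^-(y)}{\lambda+y^Tw}.$$

The expansion of the right-hand side at $\lambda=\infty$ is $\sum_{k\ge0}\Delta_{v,k}(y)\lambda^{-k-1}$. By (5), the first $k$ with $\Delta_{v,k}\not\equiv0$ is $\kappa(K)$. Together with Step 2, this proves the theorem. □

Since $\beta$ is continuous, $J_0\equiv0$. Thus all indices in Definition 3.2 are at least $1$. We can now state and prove the main result.

**Theorem 3.3.** *Under the assumptions of Section 2, let $\varphi(\bar u)>0$ and $\kappa:=\kappa(\bar u)$. There is a neighbourhood $U$ of $\bar u$, independent of $\mu$ and $\Sigma$, such that the following hold.*

*(i) We have $\kappa=\infty$ if and only if*

$$\operatorname{rank}(A_I,T_I)=\operatorname{rank}A_I\qquad\text{for all }I\in\mathcal I(A,z(\bar u)). \tag{10}$$

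*In this case $\varphi$ is real analytic on $U$ for all $\mu,\Sigma$.*

*(ii) If $\kappa<\infty$, then for all $\mu,\Sigma$ the function $\varphi$ is $C^{\kappa-1}$ on $U$, and its derivatives of order $\kappa-1$ are Lipschitz on $U$.*

*(iii) If $\kappa<\infty$, then for each $\Sigma$ there is a Lebesgue null set $E\subset\mathbb R^s$, the zero set of a nonzero analytic function, such that for $\mu\notin E$ the function $\varphi$ is not $C^\kappa$ on any neighbourhood of $\bar u$. If $\operatorname{range}A\subseteq\operatorname{range}T$, this conclusion holds for every $\mu$.*

*(iv) For all $\mu,\Sigma$, all $k<\kappa$, all $u\in U$ and all $d\in\mathbb R^n$,*

$$D^k\varphi(u)[d,\dots,d]=\sum_{I\text{ independent},\ \#I\le k}\chi_I(u)\,\pi_{k,I}(z(u),Td)\,G_I(z(u)). \tag{11}$$

*Proof.* **Step 1: cells.** Consider the affine functions $\rho(z(\cdot))$, where $\rho$ is a relation. The zero sets of the nonconstant ones are hyperplanes, which cut $\mathbb R^n$ into open *cells*.

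For given $u$, the signs of the relations at $u$ define a chamber $\mathcal C(u)$. It is nonempty because it contains $z(u)+(T,\mathrm{Id}_m)(\tau,\tau^2,\dots,\tau^{n+m})^T$ for small $\tau>0$. Let $R(u)$ be the cell containing $u+(\tau,\dots,\tau^n)^T$ for small $\tau>0$. Then $u\in\operatorname{cl}R(u)$, and comparing signs shows that $z(\cdot)$ maps $\operatorname{cl}R(u)$ into $\operatorname{cl}\mathcal C(u)$. Every cell $R$ arises in this way. By Lemma 3.1, $\varphi$ coincides on $\operatorname{cl}R$ with a function $\varphi_R$ that is analytic in $(u,\mu)\in\mathbb R^n\times\mathbb R^s$.

Choose an open ball $U$ around $\bar u$ with three properties:

- $\varphi>0$ on $U$;
- every hyperplane meeting $U$ contains $\bar u$;
- every set that is active for some $u\in U$ is active for decisions arbitrarily close to $\bar u$.

This is possible because there are finitely many hyperplanes and index sets.

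**Step 2: crossing a wall.** Let $u\in U$ lie on exactly one hyperplane $H$, between the cells $R$ and $R'$. Let $d$ be transversal to $H$, and let $I$ be the active set of a vertex of $P(z(u))$.

The linear dependences among the rows of $A_I$ are spanned by the relations supported in $I$. All these relations vanish at $z(u)$. Their compositions with $z(\cdot)$ therefore vanish identically or define $H$. On the other hand, the linear parts of these compositions span a space of dimension $\operatorname{rank}(A_I,T_I)-s$. This dimension is thus $0$ or $1$, and it is $1$ exactly when $T_Id\notin\operatorname{range}A_I$. It follows that $\kappa(z(u),Td)$ is the least index of a critical set in $\mathcal I(A,z(u))$. In particular, it is at least $\kappa$.

By Theorem 3.2, $\partial_d^k(\varphi_R-\varphi_{R'})(u)=0$ for all $k<\kappa$. This holds on a relatively open subset of $H$, and hence on all of $H$. So all partial derivatives of $\varphi_R-\varphi_{R'}$ of order below $\kappa$ vanish on $H$.

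**Step 3: smoothness and the formula.** Two cells whose closures contain a point $u\in U$ are joined by a chain of cells in which consecutive members share a facet containing $u$. By Step 2, the derivatives of order below $\kappa$ of all their functions $\varphi_R$ agree at $u$.

If $\kappa=\infty$, all $\varphi_R$ with $R\cap U\neq\emptyset$ coincide, and $\varphi$ is analytic on $U$. Otherwise the cellwise derivatives of order below $\kappa$ fit together to continuous functions on $U$. Every segment in $U$ splits into finitely many pieces, each in a closed cell. Integrating along segments shows that these functions are the derivatives of $\varphi$ and that they are Lipschitz. This proves (ii).

The derivatives at $u$ may now be computed from $\beta_{\mathcal C(u)}(z(\cdot))$. A set $I$ is admissible for $\mathcal C(u)$ exactly when $\chi_I(u)=1$, so (6) gives (iv).

**Step 4: sharpness.** Let $I$ be a critical set of index $\kappa$, and let it be active for $u_1\in U$. The condition $z_I(u)\in\operatorname{range}A_I$ defines one of our hyperplanes, $H$. The solution of $A_Ix=z_I(u)$ depends affinely on $u\in H$, so $I$ stays active for $u\in H$ near $u_1$. We may thus assume that $u_1$ lies on no other hyperplane.

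The points $u_\tau:=\bar u+\tau(u_1-\bar u)$, $0<\tau\le1$, then all lie between the same two cells $R,R'$. For $d$ transversal to $H$, the function

$$\psi(\tau,\mu):=\partial_d^\kappa(\varphi_R-\varphi_{R'})(u_\tau)$$

is analytic on $\mathbb R\times\mathbb R^s$. By Step 2, $\kappa(z(u_1),Td)=\kappa$. Theorem 3.2 gives $\psi(1,\cdot)\not\equiv0$. Let $E$ be its zero set. For $\mu\notin E$ we have $\psi(\tau,\mu)\neq0$ for all small $\tau>0$. So $\partial_d^\kappa\varphi$ jumps at points arbitrarily close to $\bar u$.

Suppose now that $A=TW$ for some matrix $W$. Displaying the mean as a parameter, we have $\varphi(u;\mu-x)=\varphi(u+Wx;\mu)$. If $\varphi$ were $C^\kappa$ near $\bar u$ for one mean, the same would hold for all nearby means. This is impossible because $E$ has empty interior. Hence (iii) holds.

**Step 5: the criterion (10).** Let $I$ be critical. Letting $u\to\bar u$ in $A_Ix=z_I(u)$ shows that $I\subseteq I'$ for some $I'\in\mathcal I(A,z(\bar u))$. Then $\operatorname{range}T_{I'}\not\subseteq\operatorname{range}A_{I'}$, so (10) fails.

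Conversely, let (10) fail for the active set of some face. It then also fails for the larger active set $I$ of a vertex $v$ of that face. Consider the cone

$$Q:=\{(x,d):A_Ix\le T_Id\}.$$

Its fibre over every $d$ is nonempty, since $A_Ix<0$ is solvable, and has a vertex. So the faces of $Q$ whose active set $J$ satisfies $\operatorname{rank}A_J=s$ project onto sets covering $\mathbb R^n$. These projections are injective, so one such face has dimension $n$.

The lineality space of $Q$ has dimension $s+n-\operatorname{rank}(A_I,T_I)<n$. Hence this face has a facet. The active set $J'$ of the facet satisfies $\operatorname{rank}A_{J'}=s$ and $\operatorname{rank}(A_{J'},T_{J'})=s+1$. For $(x,d)$ in the relative interior of the facet and small $\tau>0$, the set $J'$ is the active set of $v+\tau x$ in $P(z(\bar u+\tau d))$. Thus $J'$ is critical, which completes the proof of (i). □

## 4. Discussion of the result

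### 4.1. Reduction of derivatives to function values

Since $\pi_{1,\emptyset}=0$ and $\pi_{1,\{j\}}=h_j$, formula (11) gives, for $\kappa\ge2$ and $z=z(u)$,

$$\nabla\varphi(u)=\sum_{j=1}^m\chi_{\{j\}}(u)\,f_j(z_j)\,\mathbb P(A\xi\le z\mid a_j^T\xi=z_j)\,T^Te_j.$$

The factors $\chi_{\{j\}}$ keep one row from each family of positively proportional rows.

For $T=\mathrm{Id}_m$, condition (10) is exactly nondegeneracy. It excludes ties between rows with $G_{\{j\}}(z)>0$, so we recover Theorem 1.1 at points with $\beta(z)>0$. At the other nondegenerate points $\beta$ vanishes locally.

At higher orders, (11) still involves only faces of the given polyhedron, and its coefficients require only linear algebra. Finding $\kappa$ itself involves an enumeration of active sets, for which we claim no efficient algorithm.

### 4.2. Singular Gaussian distribution functions

A possibly singular Gaussian distribution function with positive marginal variances is a translate of a function $\beta$. It thus corresponds to $T=\mathrm{Id}_m$, where there are no exceptional means.

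**Corollary 4.1.** *Let $\beta(z)>0$, and let $\ell$ be the least number of linearly dependent rows that are active at a common point of $P(z)$, with $\ell=\infty$ if there are none. Then the index is $\ell-1$. For all $\mu,\Sigma$ and $k\ge1$, the function $\beta$ is $C^k$ near $z$ if and only if $k\le\ell-2$.*

*Proof.* A critical set $I$ has $s+1$ elements. So $K(I,h)$ is simplicial and its adjoint is constant. Let $\nu^TA_I=0$ with $\nu\ne0$. The support $C$ of $\nu$ is the unique minimal dependent subset of $I$. The extreme rays of $K(I,h)$ are generated by the solutions of $th_I-A_Ix=e_i$, $i\in I$, and these satisfy $t\,\nu^Th_I=\nu_i$. Hence $N_0=s+1-\#C$, and $I$ has index $\#C-1$.

By Step 5 above, $C$ is active at a point of $P(z)$. Conversely, a minimal dependent set that is active at some point is active at a vertex. There it extends to $s+1$ active rows of rank $s$. Raising the other components of $z$ slightly shows that this extension is critical. Now apply Theorem 3.3. □

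For a free right-hand side, a finite index is therefore at most $s$.

### 4.3. Rank conditions and their limits

Ranks give a lower bound for every $T$.

**Proposition 4.1.** *Let $\varphi(\bar u)>0$. Suppose that $\operatorname{rank}(A_I,T_I)=\operatorname{rank}A_I$ for all $I\in\mathcal I(A,z(u))$ with $\operatorname{rank}A_I\le k$ and all $u$ near $\bar u$. Then $\kappa(\bar u)>k$.*

*Proof.* Let $z=z(u)$ with $u$ near $\bar u$, and let $h=Td$. Let $\mathcal C^\pm$ be the chambers defined by the lexicographic signs for the matrices $(z,\pm h,\mathrm{Id}_m)$. Their closures contain $z\pm th$ for small $t\ge0$.

Let $J$ be independent with $\#J\le k$ and $G_J(z)>0$. The face $P(z)\cap\{A_Jx=z_J\}$ then has dimension $s-\#J$, so its active set $J'$ has rank $\#J$. A relation of $J$ that vanishes at $z$ is supported in $J'$. By hypothesis it vanishes at $h$ as well. Thus $J$ is admissible for both of $\mathcal C^\pm$ or for neither.

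By (6), $J_0,\dots,J_k$ vanish identically, and Theorem 3.2 gives $\kappa(z,h)>k$. Since $u$ and $d$ were arbitrary, every critical set has index greater than $k$. □

No condition on ranks can determine the index, as the next example shows.

**Example 4.1.** For $\theta>0$ and a scalar decision $t$, consider

$$2x_1+x_2\le0,\qquad-2x_1+x_2\le0,\qquad x_2-x_1\le-t,\qquad x_2+x_1\le\theta t.$$

The ranks of all $A_I$ and $(A_I,T_I)$ are independent of $\theta$. Let $f$ be the density of $\xi$, let $S:=\operatorname{diag}(1,-1)$, and let $D$ be the triangle $\{x:x_2\le-2|x_1|,\ x_2-x_1\ge-1\}$. For $t>0$ the triangle $tD$ is cut from the cone $x_2\le-2|x_1|$, and for $t<0$ the triangle $\theta tSD$ is cut from it. Hence

$$\varphi(0)-\varphi(t)=\begin{cases}t^2\int_Df(tx)\,dx,&t\ge0,\\[2pt]\theta^2t^2\int_Df(\theta tSx)\,dx,&t\le0.\end{cases}$$

If $\theta\ne1$, the second derivative jumps, and $\kappa(0)=2$. If $\theta=1$, the first possible jump is $J_3=-12\,\partial_2f(0)\int_Dx_2\,dx$, and $\kappa(0)=3$.

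For $\theta=1$ and $\xi\sim\mathcal N(0,\mathrm{Id}_2)$, the two branches are the same analytic function. So the exceptional set in Theorem 3.3(iii) cannot be dropped.

### 4.4. The possible values of the index

**Theorem 4.1.** *Under the assumptions of Section 2, the finite values of $\kappa(\bar u)$ that occur are exactly:*

- *the value $1$, if $s=1$;*
- *the values $1,2,3$, if $s=2$;*
- *all positive integers, for each $s\ge3$.*

*Each of them occurs with a scalar decision.*

*Proof.* For $s=1$, the cone $K(I,h)$ has two extreme rays, on opposite sides of $\{t=0\}$. Its index is $1$.

Let $s=2$ and use the notation of (8). Fix $(y,\lambda_0)\in K^+$ with $y$ orthogonal to no edge of the unbounded polygons $P_v(\pm1)$. At a vertex with edge directions $g,g'$,

$$c_w^\pm(y)=\frac{|\det(g,g')|}{(y^Tg)(y^Tg')}.$$

On each polygon, $y^Tx$ has a unique minimizer and no maximizer. So this coefficient is positive at the minimizing vertex and negative at all others.

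Write (8) as $\Delta_{v,k}(y)=\sum_wr_w\lambda_w^k$, with nodes $\lambda_w:=-y^Tw$ and weights $r_w:=\pm c_w^\pm(y)$ for $w\in V^\pm$. By (9), the nodes from $V^+$ lie below $\lambda_0$, and those from $V^-$ lie above it. The two minimizing vertices give the largest node $\lambda_+$ of the first group and the smallest node $\lambda_-$ of the second. Hence $r_w<0$ for nodes below $\lambda_+$, and $r_w>0$ for nodes above $\lambda_-$. With

$$q(\lambda):=(\lambda-\lambda_+)(\lambda-\lambda_0)(\lambda-\lambda_-),$$

we get $r_wq(\lambda_w)>0$ at every vertex other than the two minimizers.

Suppose that $\Delta_{v,0},\dots,\Delta_{v,3}$ all vanish at $y$. Then $\sum_wr_wq(\lambda_w)=0$, so there are no other vertices. But two nonzero weights at distinct nodes cannot satisfy $\Delta_{v,0}(y)=\Delta_{v,1}(y)=0$. Thus $\kappa(K)\le3$.

For existence, let $K=\{(x,t):Ax\le th\}$ be a pointed cone whose interior meets $\{t=0\}$, described by its facets. Then $A$ has rank $s$ and no zero row. For $b=0$ and $T=h$ we have $\varphi(0)>0$, and the only critical set at $0$ is the full index set. So $\kappa(0)=\kappa(K)$.

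The system $x\le0$, $x\le t$ gives the value $1$ for $s=1$. Example 4.1 gives $2$ and $3$ for $s=2$. Proposition 6.1 in the appendix gives every value from $4$ on for $s=3$. Finally, adding a new variable with the constraint $x_{s+1}\le0$ multiplies $\Omega_K$ by $-1/y_{s+1}$ and leaves the index unchanged. □

Thus, with three random variables and one decision variable, $\varphi$ can have any prescribed finite number of continuous derivatives and, for almost every mean, no more.

### 4.5. Relation with existing results

Several ingredients have precedents. Analyticity in general position and the differential equations behind Lemma 3.1 are due to Koyama [13]. Lexicographic perturbation was applied to Gaussian probabilities of degenerate polyhedra by Kuriki, Miwa and Hayter [14]. The sufficiency in Corollary 4.1 for $k=1$ corresponds to the results of [1, 15].

For Lebesgue measure, lower bounds in the spirit of Proposition 4.1 are classical for polyhedral splines [5]. Bounds for inner parallel volumes, with sufficient conditions for sharpness, appear in [10]. Wall-crossing formulae for volumes with a free right-hand side are given in [6], and Corollary 4.1 is a Gaussian counterpart of that theory.

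Adjoints are known to generate the moments of polytopes [12]. The bound for $s=2$ is closely related to the description of the real adjoint curves of convex polygons in [11].

What we add are the sharp index for an arbitrary affine right-hand side (Theorems 3.2 and 3.3) and its range of values (Theorem 4.1). We know of no earlier statement of these results. Matrices $A$ that depend on the decision are not covered.

## 5. An example from network capacity optimization

Consider the model of [16] and [9, Section 5]. A graph has $s$ nodes with demands $\xi_i$ and production capacities $q_i$. Its arcs have transmission capacities $c_e$, usable in both directions. A demand vector $x$ can be met if some flow $g$ with $|g_e|\le c_e$ has net inflow at least $x_i-q_i$ at each node $i$. By Gale's theorem [8], this is equivalent to

$$\sum_{i\in S}x_i\le\sum_{i\in S}q_i+\sum_{e\in\delta(S)}c_e\qquad\text{for all nonempty node sets }S, \tag{12}$$

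where $\delta(S)$ is the set of arcs with exactly one end in $S$. The reliability $\varphi(q,c)$ is of type (1) with $u=(q,c)$. It is positive, since (12) holds strictly for sufficiently negative $x$.

**Proposition 5.1.** *For every graph and every regular Gaussian demand distribution, $\varphi$ is real analytic on $\{(q,c):c>0\}$. Formula (11) holds there for all $k$.*

*Proof.* Let $x$ satisfy (12), with active family $I$ and a corresponding flow $g$. If $S\in I$, the net inflow into $S$ is at least $\sum_{e\in\delta(S)}c_e$. Hence $g$ saturates every arc of $\delta(S)$ towards $S$.

Given a direction $d=(q',c')$, let $x'_i$ be $q'_i$ plus the net inflow at node $i$ of the flow $g_ec'_e/c_e$. Then

$$\sum_{i\in S}x'_i=\sum_{i\in S}q'_i+\sum_{e\in\delta(S)}c'_e\qquad(S\in I).$$

This says that $T_Id=A_Ix'$. So (10) holds, and Theorem 3.3 applies. □

Take the cycle with consecutive nodes $1,2,3,4$ and any $c>0$. Saturate all arcs towards nodes $1$ and $3$, and let $x_i$ be $q_i$ plus the net inflow at $i$. At this point of $\mathbb R^4$, the five sets

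$$\{1\},\quad\{3\},\quad\{1,2,3\},\quad\{1,3,4\},\quad\{1,2,3,4\}$$

are active. Each is connected and therefore defines a facet. Indeed, with $\delta(S)$ saturated, one can still vary the flows inside $S$ and lower the demands outside $S$, which gives three dimensions.

So Theorem 1.1 applies at no decision with $c>0$, even after redundant rows are deleted. By Corollary 4.1, $\beta$ is not $C^4$ near the corresponding right-hand side. Nevertheless $\varphi$ is analytic.

## 6. Appendix

*Proof of Lemma 3.1.* Let $I$ be independent, and let $M_I$ be the set of all $j$ such that $a_j$ is not in the span of the rows in $I$. Given $A_I\xi=z_I$, the vector $\xi$ has the law of

$$\mu+\Sigma A_I^T\Gamma_{II}^{-1}(z_I-A_I\mu)+\xi^I,$$

where $\xi^I$ is centred Gaussian with covariance $\Sigma-\Sigma A_I^T\Gamma_{II}^{-1}A_I\Sigma$. For $j\notin I$, the $j$-th constraint becomes

$$a_j^T\xi^I\le r_j:=\rho_{I,j}(z-A\mu).$$

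The left side has positive variance if $j\in M_I$, and is zero otherwise. Thus $G_I(z)=0$ if some relation of $I$ is negative at $z$. Otherwise

$$G_I(z)=f_I(z_I)\,\Psi_I(r),\qquad\Psi_I(r):=\mathbb P(a_j^T\xi^I\le r_j\text{ for all }j\in M_I),$$

and $\Psi_I$ is continuous. So $G_I$ is continuous on $\operatorname{cl}\mathcal C$ if $I$ is admissible, and vanishes on $\mathcal C$ if it is not.

For $j\in M_I$, conditioning on $a_j^T\xi$ expresses $G_I$ as the integral of $G_{I\cup\{j\}}$ in the $j$-th argument from $-\infty$ to $z_j$. Hence $\partial G_I/\partial z_j=G_{I\cup\{j\}}$ on $\mathcal C$. For admissible $I$, this shows that $\Psi_I$ has continuous partial derivatives near the relevant arguments. The chain rule gives, on $\mathcal C$,

$$DG_I(z)[h]=-h_I^T\Gamma_{II}^{-1}(z_I-A_I\mu)\,G_I(z)+\sum_{j\in M_I}\rho_{I,j}(h)\,G_{I\cup\{j\}}(z). \tag{13}$$

For inadmissible $I$, all terms in (13) vanish on $\mathcal C$.

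Fix $z^0\in\mathcal C$. Along $z^0+th$, (13) is a linear system of ordinary differential equations with coefficients polynomial in $(t,h)$. Its Picard series at $t=1$ consists of polynomials in $h$ and converges locally uniformly on $\mathbb C^m$. Since $\mathcal C$ is convex, this extends every $G_I|_{\mathcal C}$ to an entire function. The extensions satisfy (13) everywhere. On $\operatorname{cl}\mathcal C$ they equal $G_I$ for admissible $I$, and zero otherwise.

Let $\beta_{\mathcal C}$ be the extension for $I=\emptyset$. This set is admissible because $A$ has no zero row. Induction on $k$, using (3) and (13), gives (6). Finally, $\beta$ depends on $(z,\mu)$ only through $z-A\mu$, and $\mathcal C$ is invariant under translations by the range of $A$. This gives joint analyticity. □

**Proposition 6.1.** *For every $\ell\ge1$ there is a pointed polyhedral cone $K\subset\mathbb R^3\times\mathbb R$ whose interior meets $\{t=0\}$ and for which $\kappa(K)=\ell+3$.*

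*Proof.* We attach shallow pyramids to a fixed polytope and adjust their heights so that the first $\ell$ terms of the expansion of $\Omega_K$ cancel.

**Step 1: nodes and weights.** Let $\Pi_r$ be the space of polynomials on $\mathbb R^3$ of degree at most $r$. Put $N:=\dim\Pi_{\ell-1}+1$, so that $2\le N\le\dim\Pi_\ell$.

No nonzero polynomial vanishes on the whole surface $\{(\theta,e^\theta,1)/\tau:\theta\in\mathbb R,\ \tau>0\}$, because each homogeneous part would vanish on the curve $(\theta,e^\theta,1)$. Avoiding finitely many algebraic sets at each step, we can therefore choose successively points

$$v_i=(\zeta_i,1)/\tau_i,\qquad\zeta_i=(\theta_i,e^{\theta_i}),\qquad\tau_i>0\qquad(i=1,\dots,N)$$

with distinct $\theta_i$ and with two further properties. The evaluations at any $N-1$ of them are linearly independent on $\Pi_{\ell-1}$. The evaluations at all $N$ are linearly independent on $\Pi_\ell$.

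For $\omega\in\mathbb R^N$, define the forms $m_r(\omega):=\sum_i\omega_i(y^Tv_i)^r$ in $y\in\mathbb R^3$. By the first property, the linear map $\omega\mapsto(m_0,\dots,m_{\ell-1})$ is onto the product of the spaces of forms of degrees $0,\dots,\ell-1$. Its kernel is spanned by a vector $\bar\omega$ with no zero entry. By the second property, $m_\ell(\bar\omega)\neq0$. Put $\sigma_i:=\operatorname{sign}\bar\omega_i$.

**Step 2: the cone.** We work in the slice $x_3=1$, with coordinates $(x_1,x_2,t)$. Let $n_i$ be the outer unit normal at $\zeta_i$ of the strictly convex set $\{x_2\ge e^{x_1}\}$, and let $n_i^\perp$ be a unit tangent. For a fixed small $\eta>0$, let $D_i$ be the triangle with vertices

$$(\zeta_i+\eta n_i^\perp,-\sigma_i),\qquad(\zeta_i-\eta n_i^\perp,-\sigma_i),\qquad(\zeta_i,\sigma_i).$$

It contains $(\zeta_i,0)$ in its relative interior, and the product of the $t$-coordinates of its vertices is $\sigma_i$. By strict convexity, all other triangles lie strictly on the inner side of the plane of $D_i$. So $D_i$ is a facet of $B_0:=\operatorname{conv}\bigcup_jD_j$.

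For $\gamma$ in a compact subset of $(0,\infty)^N$ and small $\varepsilon>0$, add the points

$$(\zeta_i+\varepsilon\gamma_in_i,\ \varepsilon^2\tau_i)\qquad(i=1,\dots,N)$$

one after the other. Each violates only the facet inequality of its own triangle $D_i$. Indeed, it is close to the relative interior point $(\zeta_i,0)$ of $D_i$, and facets created earlier are close to the planes of the other triangles. The resulting polytope $B$ is thus the union of $B_0$ and $N$ tetrahedra over the $D_i$, with disjoint interiors.

Let $K$ be the cone over $B$. It is pointed, and its interior meets $\{t=0\}$. Moreover, $\Omega_K$ is the sum of the functions $\Omega$ of the cones over these pieces.

**Step 3: cancellation.** Consider a simplicial cone with generators $(x^j,t_j)$, $j=0,\dots,3$, where all $t_j\ne0$. Its function (4) has the expansion

$$\frac{|\det(x^j,t_j)_j|}{t_0t_1t_2t_3}\sum_{r\ge0}(-1)^r\lambda^{-4-r}H_r\Big(\frac{y^Tx^0}{t_0},\dots,\frac{y^Tx^3}{t_3}\Big),$$

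where $H_r$ is the complete homogeneous symmetric polynomial of degree $r$. All vertices of $B_0$ have $t=\pm1$. After triangulating $B_0$ we therefore obtain

$$\Omega_K=\sum_{r\ge0}(-1)^r\lambda^{-4-r}M_r(y),$$

and the contribution $M_r^0$ of $B_0$ to $M_r$ does not depend on $(\varepsilon,\gamma)$.

For the $i$-th tetrahedron, the absolute value of the determinant is $\delta_i\varepsilon\gamma_i$, with a constant $\delta_i>0$. The product of the $t$-coordinates is $\sigma_i\varepsilon^2\tau_i$. Let $w_{i1},w_{i2},w_{i3}$ be the vectors $x/t$ belonging to the vertices of $D_i$, and put $\tilde n_i:=(n_i,0)/\tau_i$. By homogeneity of $H_r$,

$$\varepsilon^{2r+1}M_r=\varepsilon^{2r+1}M_r^0+\sum_{i=1}^N\frac{\sigma_i\delta_i\gamma_i}{\tau_i}\,H_r\big(y^T(v_i+\varepsilon\gamma_i\tilde n_i),\ \varepsilon^2y^Tw_{i1},\ \varepsilon^2y^Tw_{i2},\ \varepsilon^2y^Tw_{i3}\big).$$

Call the right-hand side $F_r(\varepsilon,\gamma)$. It is polynomial in $(\varepsilon,\gamma)$, with values in the forms of degree $r$. Furthermore, $F_r(0,\gamma)=m_r(\omega)$ with $\omega_i=\sigma_i\delta_i\gamma_i/\tau_i$.

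Put $\bar\gamma_i:=\tau_i|\bar\omega_i|/\delta_i>0$. By Step 1, the map $(F_0,\dots,F_{\ell-1})$ vanishes at $(0,\bar\gamma)$, its derivative in $\gamma$ is surjective there, and $F_\ell(0,\bar\gamma)\ne0$. The implicit function theorem gives $\gamma(\varepsilon)\to\bar\gamma$ such that, for small $\varepsilon>0$,

$$M_0=\dots=M_{\ell-1}=0,\qquad M_\ell\neq0.$$

Thus $\deg_\lambda\Omega_K=-4-\ell$, and (5) gives $\kappa(K)=\ell+3$. □
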